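# Robust Online Learning against Hidden Malicious Manipulation and Feedback Delay without Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Liang, and Tizghadam bounded the regret of online linear classification against clairvoyant malicious data generators by $O(\sqrt{T\tau_{\max}+D_T})$, where $\tau_{\max}$ and $D_T$ are the maximum and total feedback delay over $T$ rounds. They assume that the cost remains convex after manipulation and that the feedback reveals which samples were malicious. We remove both assumptions. For every smooth loss, including the cross-entropy loss, we obtain expected regret $O(\sqrt{T\ln T}+\sqrt{D_T})$ from the delayed class labels alone, with no dependence on the number $M$ of features. We prove that this rate is optimal. For every Lipschitz loss, including the hinge loss, we obtain $O(\sqrt{M(T+D_T)\ln T})$, and we show that some polynomial factor in $M$ is then necessary. Our algorithms are randomized and are not computationally efficient. We show that randomization is unavoidable, and that so is super-polynomial time unless NP = RP.**

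## I. Introduction

We study online classification when some data generators game the classifier and the true labels arrive late. In each round the classifier commits to a linear model. A clairvoyant malicious generator sees this model and alters its features to obtain a better outcome, while a normal generator reports its features unchanged. Network flow classification is a typical example, since a flow may reshape its packet statistics to receive a higher quality of service.

This model is due to Li, Liang, and Tizghadam [1]. Their most general result [1, Theorem 4] shows that delayed gradient descent has regret $O(\sqrt{T\tau_{\max}+D_T})$. General results on delayed convex optimization sharpen this to $O(\sqrt{T+D_T})$ [2]–[4].

All of these guarantees rest on two assumptions. First, the cost must be convex in the model after the generator's best response is substituted. As we show in Sec. VI, this fails for both loss functions used in [1], under the default parameters of its experiments. Second, to compute a gradient the classifier must be told whether each sample was manipulated. Packet inspection can identify the application behind a flow, but it need not reveal what the flow would otherwise have looked like.

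Without these assumptions, the costs have spurious local minima, and the classifier cannot evaluate a model that it did not deploy, even after the label arrives. We show that the regret nevertheless changes very little. Our contributions are as follows, and Table I compares them with earlier bounds.

- We construct an unbiased estimate of the cost of every model from one observed sample and its label, without knowing whether the sample was manipulated. Its variance bound does not involve the dimension. This yields regret $O(\sqrt{M(T+D_T)\ln T})$ for Lipschitz losses (Theorem 1).
- Our main result is the dimension-free bound $O(\sqrt{T\ln T}+\sqrt{D_T})$ for smooth losses (Theorem 2). Its order is at most that of [1, Theorem 4] whenever $\tau_{\max}\ge\ln T$. It equals the optimal rate for convex costs with revealed manipulation whenever the average delay is at least $\ln T$.
- We prove a matching lower bound (Theorem 3) and show that smoothness cannot be dropped from Theorem 2 (Theorem 4). We also rule out deterministic algorithms and, unless NP = RP, polynomial-time ones (Theorem 5).

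**TABLE I: Regret against Clairvoyant Data Generators**

| Result | Cost | Malicious samples | Regret |
|---|---|---|---|
| [1, Theorem 4] | Convex | Revealed | $O(\sqrt{T\tau_{\max}+D_T})$ |
| From [2]–[4] | Convex | Revealed | $\Theta(\sqrt{T+D_T})$ |
| Theorem 1 | Non-convex, Lipschitz loss | Hidden | $O(\sqrt{M(T+D_T)\ln T})$ |
| Theorems 2 and 3 | Non-convex, smooth loss | Hidden | $\Theta(\sqrt{T\ln T}+\sqrt{D_T})$ |

Sec. II reviews related work, and Sec. III states the model. Sec. IV presents the algorithms and their analysis. Sec. V gives the lower bounds, Sec. VI returns to flow classification, and Sec. VII concludes.

## II. Related Work

### A. Online Learning with Delayed Feedback

For convex costs with observed gradients, the rate $\sqrt{T+D_T}$ is attained in [2], [3], and the blocking argument of [6] shows that it is optimal. Recent work adapts to unknown delays, skips very late feedback, and exploits curvature [4], [5]. The bandit results of [4] need no gradients, but they require convexity and contain a term of order $T^{3/4}$ that grows with the dimension.

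### B. Strategic and Non-Convex Online Learning

The closest model is that of Dong et al. [7]. They allow unknown manipulation costs, which we do not. However, their label identifies the strategic agents, their cost is convex, and their regret is polynomial in the dimension. Chen et al. [8] give instance-dependent bounds for the zero-one loss, and [9], [10] treat finite classes under manipulation graphs.

When non-convex costs are fully observed, the perturbed leader attains $\sqrt T$ regret with a dimension-dependent constant [11]. Sequential complexities give dimension-free bounds, up to logarithms, for Lipschitz functions of linear predictors [12], [13]. These results do not apply when manipulation is hidden.

### C. Origins of the Techniques

We use forced exploration as in [14], and we analyze feedback in its order of arrival as in [3], [4]. Separate regularizers for estimation noise and for delay appear in [15]. Our estimate is a relative of the telescoping inversion formulas for uniform deconvolution [16]. Lemma 3 combines the chaining of mutual information [17] with antithetic multilevel differences [18]. The instance in Theorem 4 adapts the planted periodic neuron [19], and the first part of Theorem 5 adapts an argument in [11].

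## III. System Model and Problem Formulation

### A. Online Classification Model

Sample $t$ has true features $\mathbf x_t\in\mathbb R^M$ with $\|\mathbf x_t\|\le X$, and a label $y_t$ from one of $K\ge2$ classes. The classifier chooses $\mathbf A_t\in\mathcal H\subseteq\mathbb R^{M\times K}$, where every model in $\mathcal H$ has Frobenius norm at most $Z$. The set $\mathcal H$ need not be convex.

Let $L_t(\cdot)=L_c(\cdot,y_t)$ be the loss as a function of the score vector in $\mathbb R^K$. Additive constants do not affect regret, so we take $L_t(\mathbf 0)=0$. We call the loss *Lipschitz* if every $L_t$ is $G$-Lipschitz. We call it *smooth* if every $L_t$ has continuous derivatives of orders one to three with norms at most $G$. Neither class requires convexity.

### B. Feature Manipulation

Given a model $\mathbf A$, a malicious generator presents the minimizer of $\mathbf b^\top\mathbf A^\top\mathbf x+\gamma_g\|\mathbf x-\mathbf x_t\|^2$. This minimizer is $\mathbf x_t-\mathbf v(\mathbf A)$, where
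$$\mathbf v(\mathbf A)=\mathbf A\boldsymbol\beta,\qquad \boldsymbol\beta=\mathbf b/(2\gamma_g).$$
As in [1], the classifier knows $\boldsymbol\beta$. Let $m_t=1$ if sample $t$ is malicious and $m_t=0$ otherwise. After committing to $\mathbf A_t$, the classifier observes $\hat{\mathbf x}_t=\mathbf x_t-m_t\mathbf v(\mathbf A_t)$. If $\mathbf A_t$ is random, the generator responds to its realization.

### C. Delayed Feedback

The label $y_t$ arrives at the end of round $t+\tau_t$. **The indicator $m_t$ is never revealed.** Feedback after round $T$ affects no decision, so we may assume $\tau_t\le T-t$. Let $D_T=\sum_t\tau_t$.

The sequence $(\mathbf x_t,y_t,m_t,\tau_t)_{t\le T}$ is arbitrary but fixed in advance, and $T\ge3$. As in [1], parameters may be tuned using $T$ and $D_T$.

### D. Robust Online Learning Problem Formulation

The cost of model $\mathbf A$ in round $t$ and the regret are
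$$c_t(\mathbf A)=L_t\big(\mathbf A^\top(\mathbf x_t-m_t\mathbf v(\mathbf A))\big)+\gamma_c\|\mathbf A\|^2,$$
$$\mathrm{Reg}(T)=\sum_{t=1}^Tc_t(\mathbf A_t)-\inf_{\mathbf A\in\mathcal H}\sum_{t=1}^Tc_t(\mathbf A).$$
Thus $c_t$ is the function $\mathcal C_c^{(\mathrm n)}$ or $\mathcal C_c^{(\mathrm m)}$ of [1], and the generators also respond to the comparator. This is the quantity bounded in the proofs of [1, Theorems 2 and 4].

Throughout, $C$ denotes a constant that may change between occurrences and depends only on $K,X,Z,G,\|\boldsymbol\beta\|$, and $\gamma_c$. It never depends on $M$, $T$, the delays, or the shape of $\mathcal H$.

## IV. Robust Online Classification from Delayed Labels

We first give a general algorithm, termed `ROLC-H` for hidden manipulation. We then choose its regularizer for each class of losses.

### A. The General Algorithm

*1) Algorithm Design:* Let $S$ be a maximal $(Z/T)$-separated subset of $\mathcal H$, so that $|S|\le(3T)^{MK}$. Each $c_t$ is bounded by $C$ and is $C$-Lipschitz on $\mathcal H$. Restricting the comparator to $S$ therefore changes the regret by at most $C$. For a distribution $\mu$ on $S$, write $\mu(f)=\sum_{\mathbf A}\mu(\mathbf A)f(\mathbf A)$.

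Let $\mathcal V$ be the convex hull of $\mathbf v(S)$, and let $R\le C$ be its diameter. We assume $R>0$, since otherwise the label determines $c_t$ on $S$ and Remark 1 applies. Let $\mu_{\mathrm e}$ be uniform on two models whose images under $\mathbf v$ are at distance $R$.

Fix an exploration rate $\epsilon\in(0,1/2]$. Given $\mu$, put $p=(1-\epsilon)\mu+\epsilon\mu_{\mathrm e}$. Let $\mathbf u$ denote a random vector distributed as $\mathbf v$ is under $p$, with mean $\bar{\mathbf v}$ and variance $\sigma^2=\mathbb E\|\mathbf u-\bar{\mathbf v}\|^2$. Then
$$\sigma^2\ge\epsilon R^2/4,\qquad \mu(\|\mathbf v-\bar{\mathbf v}\|^2)\le2\sigma^2.\tag{1}$$

The classifier draws $\mathbf A_t$ and $\mathbf A_t'$ independently from $p$ and deploys only $\mathbf A_t$. It sets
$$\boldsymbol\delta=\mathbf v(\mathbf A_t)-\mathbf v(\mathbf A_t'),\qquad \mathbf z_j=\hat{\mathbf x}_t+\mathbf v(\mathbf A_t)+j\boldsymbol\delta\quad(j\in\mathbb Z).$$
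Once $y_t$ arrives, it can compute
$$g(\mathbf A,\mathbf z)=\mathbb E_{\mathbf u}\big[L_t(\mathbf A^\top(\mathbf z-\mathbf v(\mathbf A)))-L_t(\mathbf A^\top(\mathbf z-\mathbf u))\big]$$
and the estimate
$$\hat c_t(\mathbf A)=L_t(\mathbf A^\top\hat{\mathbf x}_t)+\gamma_c\|\mathbf A\|^2+\frac{\|\boldsymbol\delta\|^2}{2\sigma^2}\sum_{j:\|\mathbf z_j\|\le X}\operatorname{sgn}\!\big(j+\tfrac12\big)\,g(\mathbf A,\mathbf z_j).\tag{2}$$
The last term is zero when $\boldsymbol\delta=\mathbf 0$. Let $\omega$ be the sum of the absolute values of the coefficients of $g$ in (2).

> **Algorithm 1: `ROLC-H`**
>
> **Input:** $\epsilon$ and a continuous convex regularizer $\Psi$ on the distributions over $S$.
>
> For $t=1,\dots,T$:
> 1. Let $\mu$ minimize $\Psi(\mu)+\sum_s\mu(\hat c_s)$, where $s$ ranges over the rounds whose labels have arrived. Break ties by a fixed rule.
> 2. Form $p$, draw $\mathbf A_t$ and $\mathbf A_t'$, commit to $\mathbf A_t$, and observe $\hat{\mathbf x}_t$.
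> 3. For each arriving label $y_s$, compute $\hat c_s$ by (2) from the quantities stored in round $s$.

*2) Performance Analysis:* The last term of (2) averages to zero for a normal sample, and to the required correction for a malicious one.

**Lemma 1.** *For every $\mu$ and either value of $m_t$, we have $\mathbb E\hat c_t=c_t$. Moreover, $\omega\le C/(\epsilon R)$ and $\mathbb E\omega^2\le C/\sigma^2$.*

*Proof.* Exchanging $\mathbf A_t$ and $\mathbf A_t'$ preserves their joint law and $\|\boldsymbol\delta\|$.

If $m_t=0$, then $\hat{\mathbf x}_t=\mathbf x_t$, and the exchange maps $\mathbf z_j$ to $\mathbf z_{-j-1}$. The sum in (2) changes sign, so the last term has mean zero. The other two terms add up to $c_t(\mathbf A)$.

If $m_t=1$, then $\mathbf z_j=\mathbf x_t+j\boldsymbol\delta$, and the exchange maps $\mathbf z_j$ to $\mathbf z_{-j}$. The terms with $j\ne0$ cancel in expectation. The term $j=0$ is present because $\|\mathbf x_t\|\le X$. Since $\mathbb E\|\boldsymbol\delta\|^2=2\sigma^2$, it contributes $g(\mathbf A,\mathbf x_t)$. The first term of (2) has mean $\mathbb E_{\mathbf u}L_t(\mathbf A^\top(\mathbf x_t-\mathbf u))$, so the total is again $c_t(\mathbf A)$.

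Finally, the sum has at most $1+2X/\|\boldsymbol\delta\|$ terms, and $\|\boldsymbol\delta\|\le R\le C$. Hence $\omega\le C\|\boldsymbol\delta\|/\sigma^2$. Together with (1), this gives both bounds. □

We next reduce the regret bound to two properties of $\Psi$. For a function $H$ of a distribution, define
$$J_H(\nu,\nu')=H(\nu)+H(\nu')-2H\big(\tfrac{\nu+\nu'}2\big).$$
Suppose that $F$ is $\Psi$ plus a linear function and that $\nu$ minimizes $F$. Comparing $\nu$ with the midpoint gives
$$F(\nu')-F(\nu)\ge J_\Psi(\nu,\nu')\quad\text{for all }\nu'.\tag{3}$$
If $\nu'$ minimizes $\mu\mapsto F(\mu)+\mu(\hat c_t)$, we call it the *update* of $\nu$. Applying (3) to both objectives then gives
$$\nu(\hat c_t)-\nu'(\hat c_t)\ge2J_\Psi(\nu,\nu')\ge0.\tag{4}$$

Let $\mathcal G$ consist of $c_1,\dots,c_T$ and the functions $\|\mathbf v(\cdot)-\mathbf w\|^2/R^2$ for $\mathbf w\in\mathcal V$. Put $\|\nu-\nu'\|_{\mathcal G}=\sup_{f\in\mathcal G}|\nu(f)-\nu'(f)|$. Also put
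$$\sigma_\nu^2=\nu\big(\mathbb E_{\mathbf u}\|\mathbf v-\mathbf u\|^2\big)=\sigma^2+\nu(\|\mathbf v-\bar{\mathbf v}\|^2),$$
and note that $\sigma\le\sigma_\nu\le R$. The two properties are as follows.

- **(P1)** For some $\eta>0$ and all $\nu,\nu'$, we have $\|\nu-\nu'\|_{\mathcal G}^2\le\eta J_\Psi(\nu,\nu')$.
- **(P2)** For every fixed $F$ as above, and every $\mu$ used to generate $\hat c_t$, the update satisfies $\mathbb E[\nu(\hat c_t)-\nu'(\hat c_t)]\le C\epsilon\,\sigma_\nu^2/\sigma^2$.

Property (P2) allows $\nu\ne\mu$, because the distribution moves while a label is outstanding.

**Lemma 2.** *Under (P1) and (P2),*
$$\mathbb E\,\mathrm{Reg}(T)\le\max\Psi-\min\Psi+C(1+\epsilon T+\eta D_T).$$

*Proof.* Re-index the samples by the order in which their labels arrive. Let $F_i(\mu)=\Psi(\mu)+\sum_{l\le i}\mu(\hat c_l)$, with minimizer $\nu_i$. Sample $i$ was classified using $\mu=\nu_{a_i}$, where $a_i=i-1-d_i$ for a deterministic $d_i\ge0$. The number of labels received before round $t$ is $t-1$ minus the number outstanding. Summing this over $t$ gives $\sum_id_i=D_T$.

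The draws made for a sample affect nothing until its label arrives. Hence Lemma 1 and (P2) apply to sample $i$ conditionally on the draws for samples $1,\dots,i-1$. Define
$$s_i=\mathbb E[\nu_{i-1}(\hat c_i)-\nu_i(\hat c_i)]\ge0,\qquad q_i=\max_{a_i\le j<i}\big(\mathbb E\|\nu_j-\nu_{a_i}\|_{\mathcal G}^2\big)^{1/2}.$$
We bound each sequence in terms of the other. By (1),
$$\sigma_\nu^2\le3\sigma^2+R^2\|\nu-\mu\|_{\mathcal G}\le\sigma^2\big(3+4\|\nu-\mu\|_{\mathcal G}/\epsilon\big).$$
Thus (P2) gives a constant $C_*$ such that
$$s_i\le C_*(\epsilon+q_i).\tag{5}$$

Since $F_l(\nu_l)\ge F_{l-1}(\nu_{l-1})+\nu_l(\hat c_l)$, we have
$$F_j(\nu_j)\ge F_a(\nu_a)+\sum_{l=a+1}^j\nu_l(\hat c_l)\qquad(a\le j).\tag{6}$$
Take $a=a_i\le j<i$. By (P1), (3), (6), and unbiasedness,
$$\frac1\eta\mathbb E\|\nu_j-\nu_a\|_{\mathcal G}^2\le\mathbb E[F_j(\nu_a)-F_j(\nu_j)]\le\sum_{l=a+1}^j\Big(\mathbb E[\nu_a(c_l)-\nu_{l-1}(c_l)]+s_l\Big).$$
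With $W_i=\sum_{l=i-d_i}^{i-1}s_l$, this gives $q_i^2\le\eta d_iq_i+\eta W_i$. Therefore
$$q_i\le\eta d_i+\sqrt{\eta W_i}.\tag{7}$$

We sum the last term by a covering argument. Let $\lambda=6C_*$, and define $\ell_i$ by $\sqrt{\eta W_i}=\lambda\eta\ell_i$. Indices with $\ell_i\le d_i$ contribute at most $\lambda\eta D_T$. All other indices have $\ell_i>d_i\ge1$. Among these, repeatedly select a remaining index $i$ with the largest $\ell_i$, and delete all remaining indices within distance $\ell_i$ of it.

Each step deletes at most $3\ell_i$ indices, which contribute at most $3\lambda\eta\ell_i^2=3W_i/\lambda$. Two selected indices satisfy $|i-i'|>\max(d_i,d_{i'})$, so the ranges of summation in $W_i$ and $W_{i'}$ are disjoint. Hence (7) and (5) give
$$\sum_iq_i\le(1+\lambda)\eta D_T+\frac3\lambda\sum_is_i\le(1+\lambda)\eta D_T+\frac{\epsilon T}2+\frac12\sum_iq_i.$$
It follows that $\sum_i(q_i+s_i)\le C(\epsilon T+\eta D_T)$.

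Finally, apply (6) with $a=0$ and $j=T$, and compare $\nu_T$ with the point mass at any $\mathbf A\in S$. Taking expectations yields
$$\sum_i\mathbb E[\nu_{a_i}(c_i)-c_i(\mathbf A)]\le\max\Psi-\min\Psi+\sum_i(q_i+s_i).$$
Exploration adds at most $C\epsilon T$, and the restriction to $S$ adds at most $C$. □

We will repeatedly use one consequence of Pinsker's inequality. If $B$ is a uniform random sign and $O$ is any observation, their mutual information satisfies $\mathbb E[(\mathbb E[B|O])^2]\le2I(B;O)$. By the Cauchy–Schwarz inequality,
$$|\mathbb E[Bh(O)]|^2\le2I(B;O)\,\mathbb E[h(O)^2].\tag{8}$$

### B. Lipschitz Losses

*1) Algorithm Design:* For a Lipschitz loss,
$$|g(\mathbf A,\mathbf z)|\le GZ\,\mathbb E_{\mathbf u}\|\mathbf v(\mathbf A)-\mathbf u\|\le GZR.\tag{9}$$
By Lemma 1, there is a constant $C_1$ with $|\hat c_t|\le C_1/\epsilon$. Let $\Lambda=MK\ln(3T)$, and choose
$$\epsilon=\min\Big\{\frac12,\sqrt{\frac{\Lambda}{T+D_T}}\Big\},\qquad\alpha=\frac{C_1}\epsilon,\qquad\Psi(\mu)=\alpha\sum_{\mathbf A}\mu(\mathbf A)\ln\mu(\mathbf A).$$

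*2) Performance Analysis:*

**Theorem 1.** *For every Lipschitz loss, `ROLC-H` with these parameters satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\le C\sqrt{M(T+D_T)\ln T}.$$

*Proof.* Draw $\mathbf A$ from $\nu$ or $\nu'$ according to a uniform sign $B$. Then $J_\Psi(\nu,\nu')=2\alpha I(B;\mathbf A)$ and $\nu(f)-\nu'(f)=2\mathbb E[Bf(\mathbf A)]$. The functions in $\mathcal G$ are bounded by $C$, so (8) gives (P1) with $\eta=C/\alpha$.

For (P2), let $\nu^\theta\propto\nu\exp(-\theta\hat c_t/\alpha)$ for $\theta\in[0,1]$, so that $\nu^1$ is the update. Since $|\hat c_t|\le\alpha$, we have $\nu^\theta\le e^2\nu$. Hence
$$\nu(\hat c_t)-\nu^1(\hat c_t)=\frac1\alpha\int_0^1\mathrm{Var}_{\nu^\theta}(\hat c_t)\,d\theta\le\frac{e^2}\alpha\nu(\hat c_t^2).$$
By (9), $\nu(\hat c_t^2)\le C(1+\omega^2\sigma_\nu^2)$, and Lemma 1 gives (P2).

Lemma 2 now bounds the expected regret by $C(\Lambda/\epsilon+\epsilon(T+D_T))$. This proves the claim when $\epsilon<1/2$. Otherwise $T\le4\Lambda$, and the trivial bound $CT$ suffices. □

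### C. Smooth Losses

*1) Algorithm Design:* The factor $M$ in Theorem 1 comes from the range of the entropy. We replace the entropy by the information that noisy observations carry about the model.

Given a map $\Phi:S\to\mathbb R^d$, draw $\mathbf A\sim\mu$ and let $\mathbf Y_i=\Phi(\mathbf A)+\mathbf N_i$, with independent standard Gaussian vectors $\mathbf N_i$. Define
$$O_j=(\mathbf Y_1,\dots,\mathbf Y_{2^j}),\qquad\mathcal I_\Phi(\mu)=\sum_{j\ge0}3^{-j}I(\mathbf A;O_j).$$
This function is concave in $\mu$. It is continuous in $(\mu,\Phi)$, since each mutual information is continuous and at most $\ln|S|$. Comparison with the law of pure noise gives $I(\mathbf A;O_j)\le2^{j-1}\mu(\|\Phi\|^2)$. Therefore, in every dimension,
$$0\le\mathcal I_\Phi(\mu)\le\tfrac32\mu(\|\Phi\|^2).\tag{10}$$

We use one global map and a family of local maps. Fix $\mathbf v_0\in\mathcal V$ and, writing $\mathbf v=\mathbf v(\mathbf A)$, set
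$$\Phi_0(\mathbf A)=\Big(\mathbf A,\ \|\mathbf A\|^2,\ \mathbf A^\top\mathbf v,\ \frac{\mathbf v-\mathbf v_0}R,\ \frac{\|\mathbf v-\mathbf v_0\|^2}{R^2}\Big),$$
$$\Phi_{\mathbf w,r}(\mathbf A)=\frac1Z\Big(\mathbf A,\ \frac{\mathbf A^\top(\mathbf v-\mathbf w)}r\Big).$$
The coefficients in (2) grow as $\mathbf v$ concentrates. To offset this, we let the regularizer select its own center and scale:
$$U(\mu)=\min_{\mathbf w\in\mathcal V,\ \sqrt\epsilon R\le r\le R}\Big\{\ln\frac{r^2}{\epsilon R^2}+\frac{\mu(\|\mathbf v-\mathbf w\|^2)}{r^2}+\mathcal I_{\Phi_{\mathbf w,r}}(\mu)\Big\}.\tag{11}$$
The function $U$ is continuous, and it is concave as a minimum of concave functions. With the constant $C_2$ from (14) below, we choose
$$\epsilon=\frac12\sqrt{\frac{\ln T}T},\qquad\alpha=\frac{C_2}\epsilon,\qquad\Psi=-\alpha U-\big(\alpha+\sqrt{D_T}\big)\mathcal I_{\Phi_0}.\tag{12}$$

*2) Performance Analysis:* The following is our main result.

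**Theorem 2.** *For every smooth loss, every $M$, and every delay sequence, `ROLC-H` with the parameters (12) satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\le C\big(\sqrt{T\ln T}+\sqrt{D_T}\big).$$

The proof uses two lemmas. Call a function $f$ on $S$ *$\Phi$-regular* if $f=\phi(P\Phi)$, where $P$ is a linear map of operator norm at most $C$ into a space of dimension at most $2K$, and $\phi$ is twice continuously differentiable with
$$|\phi(\boldsymbol\zeta)|+\|\nabla^2\phi(\boldsymbol\zeta)\|\le C(1+\|\boldsymbol\zeta\|).$$

**Lemma 3.** *Let $\bar\nu=(\nu+\nu')/2$ satisfy $\bar\nu(\|\Phi\|^2)\le C$. Then every $\Phi$-regular $f$ satisfies*
$$|\nu(f)-\nu'(f)|^2\le C\,J_{-\mathcal I_\Phi}(\nu,\nu').$$

*Proof.* Draw $\mathbf A$ from $\nu$ or $\nu'$ according to a uniform sign $B$. Since $B\to\mathbf A\to O_j$ is a Markov chain, $I(\mathbf A;O_j)-I(\mathbf A;O_j|B)=I(B;O_j)$. Thus
$$J_{-\mathcal I_\Phi}(\nu,\nu')=2\sum_{j\ge0}3^{-j}I(B;O_j).$$
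Let $h_0=\phi(P\mathbf Y_1)$. For $j\ge1$, let $\mathbf Y'$ and $\mathbf Y''$ be the averages of the two halves of $O_j$, and set
$$h_j=\phi\Big(P\frac{\mathbf Y'+\mathbf Y''}2\Big)-\frac{\phi(P\mathbf Y')+\phi(P\mathbf Y'')}2.$$
Taylor's theorem gives
$$|h_j|\le C\big(1+\|P\mathbf Y'\|+\|P\mathbf Y''\|\big)\|P(\mathbf Y'-\mathbf Y'')\|^2.$$
The noise in $P\mathbf Y'$ and in $P\mathbf Y''$ is Gaussian and independent of $\mathbf A$. It has dimension at most $2K$ and covariance of norm at most $C2^{-j}$. Hence $\mathbb Eh_j^2\le C4^{-j}$. The growth bound on $\phi$ gives the same inequality for $j=0$.

Given $\mathbf A$, the means of the $h_j$ telescope. The conditional mean of $h_0+\dots+h_n$ is the mean of $\phi(P\Phi(\mathbf A)+2^{-n/2}P\mathbf N_1)$, which tends to $f(\mathbf A)$ by dominated convergence. Since $S$ is finite, $\nu(f)-\nu'(f)=2\sum_j\mathbb E[Bh_j]$. By (8) and the Cauchy–Schwarz inequality,
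$$|\nu(f)-\nu'(f)|^2\le8\Big(\sum_j3^{-j}I(B;O_j)\Big)\Big(\sum_j3^j\,\mathbb Eh_j^2\Big).$$
The last factor is at most $C\sum_j(3/4)^j\le C$. □

Let $\rho(\mu)=\max\{\mathrm{Var}_\mu(\mathbf v),\epsilon R^2\}$, where $\mathrm{Var}_\mu(\mathbf v)=\mu(\|\mathbf v-\mu(\mathbf v)\|^2)$.

**Lemma 4.** *We have $0\le U\le4+\ln(1/\epsilon)$. If $(\mathbf w,r)$ attains the minimum in (11) at $\bar\nu=(\nu+\nu')/2$, then:*

*(a) $J_{-\mathcal I_{\Phi_{\mathbf w,r}}}(\nu,\nu')\le J_{-U}(\nu,\nu')$;*

*(b) $\bar\nu(\|\mathbf v-\mathbf w\|^2)\le6r^2$;*

*(c) $r^2\le e^{14}\rho(\nu)$ whenever $J_{-U}(\nu,\nu')\le1$.*

*Proof.* For any $\mu$ and any feasible $(\mathbf w,r)$, let $V=\mu(\|\mathbf v-\mathbf w\|^2)/r^2$. Then $\rho(\mu)/r^2\le\max\{V,1\}\le e^V$. On the other hand, the choice $\mathbf w=\mu(\mathbf v)$ and $r^2=\rho(\mu)$ gives $V\le1$ and, by (10), $\mathcal I_{\Phi_{\mathbf w,r}}(\mu)\le3$. Therefore
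$$0\le U(\mu)-\ln\frac{\rho(\mu)}{\epsilon R^2}\le4,\tag{13}$$
which bounds the range of $U$.

For (a), use the pair $(\mathbf w,r)$ to bound $U(\nu)$ and $U(\nu')$ from above. The first two terms in (11) are affine in $\mu$ and cancel.

At the minimizer for $\bar\nu$, (13) gives $\ln(r^2/\rho(\bar\nu))+V\le4$. Hence $V-\ln\max\{V,1\}\le4$, which implies $V\le6$ and proves (b). The same inequality gives $r^2\le e^4\rho(\bar\nu)$.

Since $\nu'\le2\bar\nu$, we have $\rho(\nu')\le2\rho(\bar\nu)$. By (13),
$$J_{-U}(\nu,\nu')\ge\ln\frac{\rho(\bar\nu)^2}{\rho(\nu)\rho(\nu')}-8\ge\ln\frac{\rho(\bar\nu)}{\rho(\nu)}-9.$$
If the left side is at most $1$, then $\rho(\bar\nu)\le e^{10}\rho(\nu)$, and (c) follows. □

*Proof of Theorem 2.* We have $\|\Phi_0\|\le C$. Each $c_t$ is $\Phi_0$-regular, because the scores and $\|\mathbf A\|^2$ are linear in $\Phi_0(\mathbf A)$. The other functions in $\mathcal G$ are affine in $\Phi_0$ with bounded coefficient vectors. Lemma 3 therefore gives (P1) with $\eta=C/(\alpha+\sqrt{D_T})$.

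To prove (P2), fix a realization of $\hat c_t$ and the update $\nu'$. Put $\Delta=J_\Psi(\nu,\nu')/\alpha$. By (12), both $J_{-U}(\nu,\nu')$ and $J_{-\mathcal I_{\Phi_0}}(\nu,\nu')$ are at most $\Delta$. The first two terms of (2) form a $\Phi_0$-regular function, so they contribute at most $C\sqrt\Delta$ to $\nu(\hat c_t)-\nu'(\hat c_t)$.

For the last term, let $(\mathbf w,r)$ be as in Lemma 4. Fix $\mathbf u\in\mathcal V$ and $\|\mathbf z\|\le X$. Put $\kappa=r+\|\mathbf w-\mathbf u\|\le2R$ and
$$\boldsymbol\zeta_1=\mathbf A^\top(\mathbf z-\mathbf u),\qquad\boldsymbol\zeta_2=\frac{\mathbf A^\top(\mathbf v-\mathbf u)}\kappa=\frac r\kappa\cdot\frac{\mathbf A^\top(\mathbf v-\mathbf w)}r+\mathbf A^\top\frac{\mathbf w-\mathbf u}\kappa.$$
The pair $(\boldsymbol\zeta_1,\boldsymbol\zeta_2)\in\mathbb R^{2K}$ is the image of $\Phi_{\mathbf w,r}(\mathbf A)$ under a linear map of norm at most $C$. Moreover,
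$$L_t(\mathbf A^\top(\mathbf z-\mathbf v))-L_t(\mathbf A^\top(\mathbf z-\mathbf u))=-\kappa\int_0^1\boldsymbol\zeta_2^\top\nabla L_t(\boldsymbol\zeta_1-\theta\kappa\boldsymbol\zeta_2)\,d\theta.$$
By smoothness, the integral and its Hessian in $(\boldsymbol\zeta_1,\boldsymbol\zeta_2)$ are bounded by $C(1+\|\boldsymbol\zeta_2\|)$. The integral is thus $\Phi_{\mathbf w,r}$-regular. Lemma 4(b) gives $\bar\nu(\|\Phi_{\mathbf w,r}\|^2)\le7$. By Lemmas 3 and 4(a), the means of the displayed difference under $\nu$ and $\nu'$ differ by at most $C\kappa\sqrt\Delta$.

We now average over $\mathbf u$. The triangle inequality and Lemma 4(b) give
$$\mathbb E_{\mathbf u}\|\mathbf w-\mathbf u\|\le\nu(\|\mathbf v-\mathbf w\|)+\sigma_\nu\le\sqrt{12}\,r+\sigma_\nu.$$
Summing the terms of (2), we obtain
$$\nu(\hat c_t)-\nu'(\hat c_t)\le\Gamma\sqrt\Delta,\qquad\Gamma=C\big(1+\omega(r+\sigma_\nu)\big)\le\frac{C_2}\epsilon.\tag{14}$$
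The last inequality follows from $r,\sigma_\nu\le R$ and Lemma 1. It defines $C_2$, which does not depend on $\alpha$.

By (4) and (14), $2\alpha\Delta\le\Gamma\sqrt\Delta$. Hence $\sqrt\Delta\le\Gamma/(2\alpha)\le1$, and Lemma 4(c) applies. Since $\rho(\nu)\le4\sigma_\nu^2$ by (1), it gives $r\le C\sigma_\nu$. Substituting this sharper bound into $\Gamma$ yields
$$\nu(\hat c_t)-\nu'(\hat c_t)\le\frac{\Gamma^2}{2\alpha}\le C\epsilon\,(1+\omega^2\sigma_\nu^2).$$
Taking expectations and using Lemma 1 proves (P2).

By Lemma 4 and (10), the range of $\Psi$ is at most $C(\alpha\ln T+\sqrt{D_T})$. Lemma 2 then gives
$$\mathbb E\,\mathrm{Reg}(T)\le C\Big(\frac{\ln T}\epsilon+\sqrt{D_T}+\epsilon T+\frac{D_T}{\alpha+\sqrt{D_T}}\Big)\le C\big(\sqrt{T\ln T}+\sqrt{D_T}\big).\qquad\square$$

**Remark 1.** Suppose that the feedback determines $c_t$, as it does in [1]. We can then use $\hat c_t=c_t$ and omit the entries involving $R$ from $\mathcal G$ and $\Phi_0$. The proof of Theorem 1 gives $s_i\le C\epsilon$ directly, and its conclusion stands. For a smooth loss, take $\Psi=-\mathcal I_{\Phi_0}/\epsilon$ with $\epsilon=(T+D_T)^{-1/2}/2$. Then (P1) holds with $\eta=C\epsilon$, and with (4) it gives $s_i\le C\epsilon$. The proof of Lemma 2 yields expected regret $C\sqrt{T+D_T}$. For smooth losses, therefore, dropping convexity alone does not change the rate.

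## V. Lower Bounds

In this section $K=2$ and $\gamma_c=0$. We write $y=1$ and $y=-1$ for the two classes, and we specify models by their two columns. The parameters $X,Z,G,\|\boldsymbol\beta\|$ are bounded by absolute constants. A lower bound for random data implies the same bound for some fixed sequence.

We need one fact about detecting a shift. Let $\xi$ have density $\psi$, let $m$ be an independent fair bit, and let $\varrho=\mathbb E[(-1)^m\mid\xi-m\theta]$. With $\psi_\theta=\psi(\cdot+\theta)$,
$$\mathbb E\varrho^2=\int\frac{(\psi-\psi_\theta)^2}{2(\psi+\psi_\theta)}\le\int\big(\sqrt\psi-\sqrt{\psi_\theta}\big)^2\le\theta^2\int\big((\sqrt\psi)'\big)^2.\tag{15}$$
The last integral is $\pi^2/4$ for $\psi(x)=\cos^2(\pi x/2)$ on $[-1,1]$. It is $k/4$ for a Gaussian of variance $1/k$.

### A. Optimality for Smooth Losses

**Theorem 3.** *For all large $T$ and every static delay $0\le\tau<T$, there is an instance with a smooth loss on which every algorithm has worst-case expected regret $\Omega(\sqrt{T\ln T}+\sqrt{T\tau})$. This holds even with convex $\mathcal H$ and costs that are affine on $\mathcal H$.*

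*Proof.* Use the loss $L_c(\hat{\mathbf y},y)=-y(\hat y^{(1)}-\hat y^{(2)})$. It suffices to prove the two terms separately.

The delay term follows from the blocking argument of [6]. Take $M=1$, models $[a,0]$ with $|a|\le1$, and normal samples with $x_t=1$. Hold an independent uniform label constant over each block of $\tau+1$ rounds. The classifier's expected cost is zero, while that of the best model is $-\Omega(\sqrt{T(\tau+1)})$ by Khintchine's inequality.

For the other term, we may give the classifier its labels immediately. Let $N=\lfloor\frac18\log_2T\rfloor$ and $n=\lfloor T/N\rfloor$. Index the features by $0,\dots,N$. For $\mathbf s\in[-1,1]^N$, define
$$u(\mathbf s)=\sum_{j=1}^N2^{-j}s_j,\qquad\mathbf A(\mathbf s)=\big[\,u(\mathbf s)\mathbf e_0+(1,\mathbf s/\sqrt N),\ \ u(\mathbf s)\mathbf e_0\,\big].$$
These models form $\mathcal H$. With $\boldsymbol\beta=(0,1)$, we have $\mathbf v(\mathbf A(\mathbf s))=u(\mathbf s)\mathbf e_0$, and every cost is affine in $\mathbf s$.

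Draw independent uniform signs $h_1,\dots,h_N$. Use $N$ phases of $n$ rounds, followed by normal samples with zero features. In phase $k$, put
$$a_k=\frac{2^k}{40\sqrt n},\qquad\bar u=\sum_{j<k}2^{-j}h_j.$$
For large $T$ we have $a_k\le T^{-1/3}$. In each round, draw a uniform label $y$ and set $m=1$ with probability $(1-yh_ka_k)/2$. Independently draw $\xi$ from the density $\cos^2(\pi x/2)$, and let
$$\mathbf x=(\xi+m\bar u)\mathbf e_0+\frac y{\sqrt N}\sum_{j<k}h_j\mathbf e_j.$$
Write $\theta=u(\mathbf s)-\bar u$ and $b=\sum_{j<k}(1-h_js_j)\ge0$. Given the signs, the mean cost of $\mathbf A(\mathbf s)$ is
$$-\frac{k-1}N+\frac bN-\frac{a_kh_k\theta}2.\tag{16}$$
Split $\theta=\theta'+\theta''$, where $\theta''=\sum_{j\ge k}2^{-j}s_j$. Then $|\theta'|\le\min\{b/2,2\}$ and $|\theta''|\le2^{1-k}$, so $\theta^2\le2b+8\cdot4^{-k}$.

Let $P_k$ be the expected sum of $b$ over the classifier's choices in phase $k$. Let $I_k$ be the mutual information between $h_k$ and the observations in this phase, given the earlier signs, the earlier history, and the classifier's random seed. The observed coordinate $0$ is $\xi-m\theta$. Relative to the law with $a_k=0$, one observation therefore has likelihood ratio $1+yh_ka_k\varrho$. Relative entropy is at most the $\chi^2$-divergence, so the chain rule and (15) give
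$$I_k\le\frac{\pi^2}4a_k^2\big(2P_k+8n4^{-k}\big)\le5a_k^2P_k+\frac1{80}.$$

By (8), each choice of the classifier satisfies $\mathbb E[h_k\theta'']\le2^{1-k}\min\{1,\sqrt{2I_k}\}$. The comparator $\mathbf A(h_1,\dots,h_N)$ has $b=0$ and $\mathbb E[h_k\theta]=2^{-k}$. By (16) and $a_k\le2/N$, the expected regret against it in phase $k$ is at least
$$\frac{P_k}{2N}+\frac{\sqrt n}{80}\Big(1-2\min\{1,\sqrt{2I_k}\}\Big).$$
If $5a_k^2P_k\le1/80$, then $I_k\le1/40$, and this is at least $\sqrt n/160$. Otherwise $P_k\ge T^{2/3}/400$, and the same conclusion holds for large $T$. Summing over the phases gives $N\sqrt n/160=\Omega(\sqrt{T\ln T})$. □

Together with Remark 1, this shows that hiding the malicious samples changes the optimal rate from $\sqrt T+\sqrt{D_T}$ to $\sqrt{T\ln T}+\sqrt{D_T}$.

### B. The Role of Smoothness

**Theorem 4.** *For all large $T$, there is an instance with a $1$-Lipschitz loss and $M=O(T^{2/3})$ on which every algorithm has worst-case expected regret $\Omega(T^{2/3}/\ln^{1/3}T)$, even without delay.*

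*Proof.* Let $k=\lceil30(T\ln T)^{1/3}\rceil$, $n=\lfloor k^2/(20\ln k)\rfloor$, and $M=k+n$. For large $T$ we have $T\le kn/1000$. Choose a set $\mathcal W$ of $\lceil e^{n/20}\rceil$ unit vectors in $\mathbb R^n$ whose pairwise inner products lie in $[-1/2,1/2]$. Normalized random sign vectors provide such a set, since each pair fails with probability at most $2e^{-n/8}$.

Take $\boldsymbol\beta=(0,1)$, the loss $-y\cos(k\hat y^{(1)})/k$, and the models
$$\mathbf A(j,\mathbf w)=\big[(\mathbf e_j,\mathbf w),\ (\pi\mathbf e_j/k,\mathbf 0)\big],\qquad1\le j\le k,\quad\mathbf w\in\mathcal W.$$
In each round, let $\mathbf x=(\mathbf x',\mathbf x'')$ have independent centered Gaussian blocks with covariances $\mathbf I_k/k$ and $\mathbf I_n/n$. Let $m$ be an independent fair bit. Define $\phi_{j,\mathbf w}(\mathbf x)=\cos(k(x_j'+\mathbf w^\top\mathbf x''))$. For $\mathbf w\ne\mathbf w'$ we have $\|\mathbf w\pm\mathbf w'\|\ge1$, so the Gaussian characteristic function gives
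$$\big|\mathbb E[\phi_{i,\mathbf w}\phi_{j,\mathbf w'}\mid\mathbf x']\big|\le e^{-k^2/(2n)}\le k^{-10}.\tag{17}$$

Under the law $\mathbb P_{i,\mathbf w}$, the label has conditional mean $(-1)^m\phi_{i,\mathbf w}(\mathbf x)$. The mean cost of $\mathbf A(j,\mathbf w')$ is then $-\mathbb E[\phi_{i,\mathbf w}\phi_{j,\mathbf w'}]/k$. All the functions $\phi$ have the same second moment, which is at least $1/2$. Hence $\mathbf A(i,\mathbf w)$ has the least mean cost, and each choice with $\mathbf w'\ne\mathbf w$ loses at least $0.4/k$ against it. We show that the classifier usually never finds $\mathbf w$.

Under the null law $\mathbb P_0$, the label is an independent uniform sign. When index $j$ is played, the likelihood ratio of one observation is $1+y\phi_{i,\mathbf w}(\hat{\mathbf x})\varrho$. Here $\varrho=1$ if $j=i$. Otherwise $\varrho=\mathbb E_0[(-1)^m\mid\hat x_j']$, and (15) gives $\mathbb E_0\varrho^2\le3/k$.

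At most $k/10$ indices can be played more than $n/100$ times. Fix an index $i$ for which this has null probability at most $1/10$. Stop the interaction just before the number of plays of $i$ would exceed $n/100$. Let $\Lambda_{\mathbf w}$ be the likelihood ratio of the stopped history under $\mathbb P_{i,\mathbf w}$ relative to $\mathbb P_0$. Conditioning one round at a time, and using (17), gives
$$\mathbb E_0\Lambda_{\mathbf w}^2\le2^{n/100}e^{3T/k}\le e^{n/100},\qquad\mathbb E_0[\Lambda_{\mathbf w}\Lambda_{\mathbf w'}]\le(1+k^{-10})^T\quad(\mathbf w\ne\mathbf w').$$

Now draw $\mathbf w$ uniformly. The stopped history has $\chi^2$-divergence from the null at most $e^{n/100}/|\mathcal W|+(1+k^{-10})^T-1=o(1)$. Stopping therefore has probability at most $1/10+o(1)$. By the Cauchy–Schwarz inequality, the probability that $\mathbf w$ is played in the stopped history is at most $(e^{n/100}T/|\mathcal W|)^{1/2}=o(1)$. With probability at least $0.8$, the classifier thus never plays $\mathbf w$, and its expected regret is at least $0.3T/k$.

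Finally, the probability that some $\|\mathbf x_t\|$ exceeds $3$ is at most $Te^{-\Omega(k)}$. The loss is bounded, so discarding this event changes the expected regret by $o(1)$. □

The factor $\sqrt M$ in Theorem 1 therefore cannot be replaced by $M^a$ for any $a<1/4$.

### C. Randomization and Running Time

**Theorem 5.** *For the hinge loss and for the cross-entropy loss, the following hold even with convex $\mathcal H$, no delay, and $m_t$ revealed.*

*(a) Every deterministic algorithm has regret at least $T/2$ on some sequence.*

*(b) Unless NP = RP, no algorithm running in time $\mathrm{poly}(M,T)$ has expected regret at most $\mathrm{poly}(M)\,T^{1-a}$ on all instances, for any fixed $a>0$.*

*Proof.* In both parts every sample is malicious. Let $z=\hat y^{(1)}-\hat y^{(2)}$, so the two losses are $\max\{0,1-yz\}$ and $\ln(1+e^{-yz})$.

(a) Take $\boldsymbol\beta=(-1,0)$ and the models $[(1,s),\mathbf 0]$ with $|s|\le1$. If the algorithm will choose $s_t$, let $\zeta_t\in\{\pm1\}$ be its sign, and present $\mathbf x_t=(-2,-\zeta_t)$ with $y_t=1$. Model $s$ has $z=s^2-\zeta_ts-1$, so the algorithm always has $z\le-1$. One of the models $s=\pm1$ has $z=1$ in at least half of the rounds and $z=-1$ in the rest. Both losses decrease in $z$, and they fall by at least $1$ between $z=-1$ and $z=1$.

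(b) Let $\mathbf L$ be the Laplacian of a simple graph on $n$ vertices. Take $\boldsymbol\beta=(0,1)$ and the models
$$\big[\mathbf s/\sqrt n+\mathbf L\mathbf s/n^{3/2},\ \ \mathbf s/\sqrt n\big],\qquad\mathbf s\in[-1,1]^n.$$
Always present $\mathbf x_t=\mathbf 0$ and $y_t=-1$. Then $z=-\mathbf s^\top\mathbf L\mathbf s/n^2\in[-1,0]$, where both losses have slope at least $1/4$.

The maximum of $\mathbf s^\top\mathbf L\mathbf s$ is four times the size of a maximum cut. If every choice falls short of it by at least $4$, the regret is at least $T/n^2$. The regret here is non-negative, so Markov's inequality bounds the probability of this event by $1/3$ for a suitable $T=\mathrm{poly}(n)$. By convexity, each choice can be rounded to $\{\pm1\}^n$, one coordinate at a time, without decreasing $\mathbf s^\top\mathbf L\mathbf s$. With probability at least $2/3$ we thus find a maximum cut, which is an NP-hard problem [20]. □

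## VI. Application to Network Flow Classification

The experiments of [1] use four service classes and the default parameters $\mathbf b=(1,2,4,8)$, $\gamma_g=0.8$, and $\gamma_c=0.1$. For true class $k^*$, their hinge loss (HL) and cross-entropy loss (CEL) are
$$\sum_{k\ne k^*}\max\{0,1+\hat y^{(k)}-\hat y^{(k^*)}\}\qquad\text{and}\qquad\ln\sum_ke^{\hat y^{(k)}}-\hat y^{(k^*)}.$$

Consider any malicious flow of class 1, and let $\mathbf w$ be a unit vector orthogonal to its true features. Along the line $\mathbf A=s\,\mathbf w\mathbf e_4^\top$, the scores are $(0,0,0,-5s^2)$. Near $s=0$, the cost is $3-4.9s^2$ for HL and $\ln4-1.15s^2+O(s^4)$ for CEL. Both are strictly concave there. The convexity assumption of [1, Theorems 2 and 4] therefore fails whenever $\mathcal H$ contains a neighborhood of the origin.

Our results cover both losses. HL is $K$-Lipschitz, so Theorem 1 applies. CEL is smooth, because the derivatives of its first term are the cumulants of a random standard basis vector. Theorem 2 therefore gives expected regret $O(\sqrt{T\ln T}+\sqrt{D_T})$ for any number of flow features, using only the service class of each flow as feedback. We report no experiments, since the algorithms operate on an exponentially large set of models.

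## VII. Conclusion

We have removed two assumptions from the regret guarantee of [1] against clairvoyant data generators: convexity of the manipulated cost, and feedback that identifies the malicious samples. For smooth losses, the optimal dimension-free rate is $\sqrt{T\ln T}+\sqrt{D_T}$. For Lipschitz losses, the rate $\sqrt{(T+D_T)\ln T}$ is attainable with a polynomial factor in the number of features, and some such factor is necessary.

Several questions remain open. The best exponent of $M$ for Lipschitz losses lies between $1/4$ and $1/2$, and we have not shown that the hinge loss itself needs a polynomial factor. Our estimate also uses the generators' parameter $\boldsymbol\beta$. Finally, Theorem 5 leaves room for efficient algorithms on structured feasible sets or data.
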